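# A Short Proof of Consistency for Unsupervised Transfer Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the consistency theorem of Yang, Jin, Jain, Zhou and Tong for learning a target class from the labels of other classes. The published proof perturbs a matrix formula for the estimated feature means and bounds the result through three lemmas. We observe that their estimator **fits a straight line through a prescribed point**, so that only a slope is unknown. The theorem then follows from the strong law of large numbers and one convexity inequality, with no matrix inverse, eigenvalue or concentration bound. The argument also covers unbounded integrable features and a single auxiliary class. A separate short calculation recovers the finite-sample bound of the original analysis and removes the condition number from it.

**Categories and Subject Descriptors**

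I.5 [**Pattern Recognition**]: Design Methodology; G.3 [**Probability and Statistics**]

**General Terms**

Theory

**Keywords**

Consistency, Unsupervised Transfer Classification, Maximum Entropy, Label Proportions

## 1. INTRODUCTION

A maximum entropy classifier depends on its training labels only through the class frequencies and the mean feature vector of each class. It can therefore be trained without those labels whenever these quantities can be found in another way. Yang et al. [11] use this fact to learn a *target class* for which no example is labeled. Their learner receives

- examples labeled with respect to $K$ *auxiliary classes*, and
- the proportion of the target class in the population and within each auxiliary class.

It estimates the missing means by a constrained regression and passes them to a regularized maximum entropy model. The main theorem [11, Theorem 4] says that, under a mixture assumption, the resulting model almost surely approaches the model trained with the true means.

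The proof in [11] goes through a finite-sample bound. It writes the regression estimate with an inverse Gram matrix and an oblique projection, and bounds the perturbation of that formula by eigenvalues (Lemma 1 there). It then proves concentration for the overall mean (Lemma 2), and for the numerator and denominator of every auxiliary mean (Lemma 3). These are combined (Theorem 2) and inserted into a stability bound (Theorem 3). A Borel–Cantelli argument, left implicit, gives almost sure convergence.

We instead use the constraint to eliminate one unknown before solving the regression. This has the following consequences:

- The main theorem has a complete proof made of a one-variable least squares fit, the strong law, and the sum of two optimality conditions. The three lemmas, the finite-sample bound and the Borel–Cantelli step are not needed.
- The hypotheses of the theorem can be weakened.
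- The two quantitative results, Theorems 2 and 3 of [11], are also obtained in sharper form by shorter proofs.

Section 2 discusses earlier work, Section 3 gives the analysis, and Section 4 concludes. The whole proof of the main theorem is in Sections 3.2 and 3.3 and Appendix A.

## 2. RELATED WORK

Three topics bear on our argument: maximum entropy with estimated statistics, learning from label proportions, and regression on group means.

**Maximum Entropy with Estimated Statistics** The problem, the estimator and the theorem are due to [11], which contains the only earlier proof that we know. The same model is applied to noisy side information in [10], and Altun and Smola [1] analyze approximate moment matching in general. We keep the plan of [11], which first controls the statistics and then the optimizer. Our stability step is the classical proof that a proximal map is nonexpansive, a fact due to Moreau [4]. The simplification lies mainly in the first step.

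**Learning from Label Proportions** Quadrianto et al. [8] recover class means from the means of bags with known class proportions by solving a linear system, and prove convergence bounds for the resulting classifier. Patrini et al. [6, 7] extend this approach to other losses and other kinds of weak supervision. In the present setting, the auxiliary classes act as bags that overlap and have random sizes, and the overall mean is imposed as an exact constraint. This constraint is what leaves us with a single unknown.

**Regression on Group Means** Reading two class means off a line fitted to group means is Goodman's ecological regression [2]. With one auxiliary class, our slope is a ratio of differences of group means, as in Wald [9]. Oliveira and Saporito [5] recently analyzed an unconstrained regression of Goodman's type for calibrating prediction sets, by conditioning on the labels and applying Hoeffding's inequality [3]. Our finite-sample proof uses the same standard device. We claim none of these tools as new. Our contribution is to put the estimator of [11] in this form and to shorten its analysis accordingly.

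## 3. CONSISTENCY OF UNSUPERVISED TRANSFER CLASSIFICATION

We begin by recalling the method of [11]. We next solve its regression and prove consistency. The last two subsections, on which the main theorem does not depend, give a rate and discuss how the theorem should be read.

### 3.1 Problem Definition

Let $X$ be an example, $Y^t\in\{0,1\}$ its target label, and $Y^1,\dots,Y^K\in\{0,1\}$ its auxiliary labels. The data $(\mathbf x_i,y_i^t,y_i^1,\dots,y_i^K)$, $i=1,\dots,n$, are i.i.d. copies of these variables, and $y_i^t$ is hidden. Let $f=(f_1,\dots,f_d)^\top$ be the feature map. Vector norms are Euclidean throughout, as in [11, Theorem 4].

It is convenient to add a class $Y^0\equiv1$ that contains every example. The known class information is

$$p=\Pr(Y^t=1),\qquad w_k=\Pr(Y^t=1\mid Y^k=1),$$

so that $w_0=p$. Put $\mathbf v=(w_1-p,\dots,w_K-p)^\top$. For $y\in\{0,1\}$ and $k=0,\dots,K$, define

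$$\mu_y=\mathrm E[f(X)\mid Y^t=y],\qquad a_k=\mathrm E[f(X)\mid Y^k=1],\qquad \widehat a_k=\frac{\sum_{i=1}^n y_i^kf(\mathbf x_i)}{\sum_{i=1}^n y_i^k},$$

with $\widehat a_k=0$ when the denominator vanishes. All statistical results below use the following assumption.

ASSUMPTION 1. *We have $\mathrm E\|f(X)\|<\infty$, $\Pr(Y^k=1)>0$ for every $k$, $\mathbf v\neq0$, and*

$$a_k=w_k\mu_1+(1-w_k)\mu_0,\qquad k=0,\dots,K.\tag{1}$$

The condition $\mathbf v\ne0$ says that some auxiliary class is correlated with the target. It forces $0<p<1$, so both $\mu_y$ are defined.

The hypotheses of [11] imply Assumption 1. There the features satisfy $|f_j|\le R$, and the priors satisfy $\Pr(Y^k=1)\ge\rho>0$. Their assumption A1 makes the law of $X$ given $Y^k=1$ a mixture of its laws given $Y^t=1$ and $Y^t=0$, with weights $w_k$ and $1-w_k$. Integrating $f$ gives (1) for $k\ge1$, and the case $k=0$ always holds. Finally, they invert $\mathbf W^\top\mathbf W$, where $\mathbf W$ is the $K\times2$ matrix with rows $(w_k,1-w_k)$, $k\ge1$. This requires that $w_1,\dots,w_K$ are not all equal, and hence that $\mathbf v\neq0$.

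The method has two stages. The first takes $(\widehat\mu_1,\widehat\mu_0)$ to be the solution of

$$\begin{aligned}\min_{m_1,m_0\in\mathbb R^d}\quad&\sum_{k=1}^K\big\|\widehat a_k-w_km_1-(1-w_k)m_0\big\|^2\\ \text{s.t.}\quad&pm_1+(1-p)m_0=\widehat a_0.\end{aligned}\tag{2}$$

The matrix $U$ in [11, Eq. (9)] is the Lagrange solution of (2), with rows $\widehat\mu_1^\top$ and $\widehat\mu_0^\top$. Indeed, it meets the constraint, and each column of $\mathbf W^\top(\mathbf WU-\widehat{\mathbf A})$ is a multiple of $\mathbf p_t=(p,1-p)^\top$, where $\widehat{\mathbf A}$ has rows $\widehat a_1^\top,\dots,\widehat a_K^\top$.

The second stage solves the dual maximum entropy problem [11, Eq. (10)]. Fix $\gamma>0$. For $\lambda=(\lambda_1;\lambda_0)$ and $b$ in $\mathbb R^{2d}$, let

$$g_n(\lambda)=\frac1n\sum_{i=1}^n\ln\left(e^{\lambda_1^\top f(\mathbf x_i)}+e^{\lambda_0^\top f(\mathbf x_i)}\right),$$

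$$\Lambda_n(b)=\mathop{\arg\min}_{\lambda\in\mathbb R_+^{2d}}\ \ g_n(\lambda)+\frac\gamma2\|\lambda\|^2-b^\top\lambda.\tag{3}$$

The function $g_n$ is convex and differentiable, so the objective is strongly convex and has a unique minimizer. The learned model is $\Lambda_n(\widehat b)$ and the ideal model is $\Lambda_n(b^*)$, where

$$\widehat b=\big(p\widehat\mu_1;\,(1-p)\widehat\mu_0\big),\qquad b^*=\big(p\mu_1;\,(1-p)\mu_0\big).$$

These two models are called $\lambda$ and $\lambda^*$ in [11, Theorem 4].

### 3.2 Estimating the Class Means by a Slope

Equation (1) places the points $(w_k,a_k)$ on a line whose values at $0$ and $1$ are $\mu_0$ and $\mu_1$. Problem (2) fits a line to their empirical versions and forces it through $(p,\widehat a_0)$. Only the slope remains to be chosen.

PROPOSITION 1. *Under Assumption 1, the unique solution of (2) is*

$$\widehat\mu_y=\widehat a_0+\frac{y-p}{\|\mathbf v\|^2}\sum_{k=1}^Kv_k(\widehat a_k-\widehat a_0),\qquad y\in\{0,1\}.\tag{4}$$

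*The same identity holds with all hats removed.*

PROOF. The feasible pairs are exactly those of the form $m_y=\widehat a_0+(y-p)s$ with $s\in\mathbb R^d$. For such a pair the objective is $\sum_k\|\widehat a_k-\widehat a_0-v_ks\|^2$, whose unique minimizer is $s=\sum_kv_k(\widehat a_k-\widehat a_0)/\|\mathbf v\|^2$. This gives (4). If each $\widehat a_k$ in (2) is replaced by $a_k$, then by (1) the pair $(\mu_1,\mu_0)$ is feasible with objective zero, so it is the solution. □

### 3.3 Consistency Analysis

The next theorem transfers an error in the statistics to the model. It is [11, Theorem 3] with $1/\gamma$ in place of $2/\gamma$.

THEOREM 1. *For every sample and all $b,b'\in\mathbb R^{2d}$,*

$$\|\Lambda_n(b)-\Lambda_n(b')\|\le\frac1\gamma\|b-b'\|.$$

Appendix A proves this by adding two optimality conditions. Together with Proposition 1 it yields the main result, which contains [11, Theorem 4].

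THEOREM 2. **Consistency** *Under Assumption 1, with probability 1,*

$$\|\Lambda_n(\widehat b)-\Lambda_n(b^*)\|\to0\qquad\text{as }n\to\infty.$$

PROOF. By the strong law of large numbers, with probability 1,

$$\widehat a_k\to\frac{\mathrm E[Y^kf(X)]}{\mathrm E[Y^k]}=a_k,\qquad k=0,\dots,K.$$

The coefficients in (4) do not depend on $n$, so Proposition 1 gives $\widehat\mu_y\to\mu_y$. Hence $\widehat b\to b^*$, and Theorem 1 finishes the proof. □

### 3.4 Finite-Sample Analysis

The longer route in [11] also produces a rate, and (4) lets us recover it. Let $U$ and $M$ be the $2\times d$ matrices with rows $\widehat\mu_1^\top,\widehat\mu_0^\top$ and $\mu_1^\top,\mu_0^\top$, respectively. Let $\sigma_{\min}$ be the smallest eigenvalue of $\mathbf W^\top\mathbf W$.

THEOREM 3. *In addition to Assumption 1, suppose that $|f_j|\le R$ for all $j$, that $\Pr(Y^k=1)\ge\rho>0$ for all $k$, and that $\sigma_{\min}>0$. Let $\delta\in(0,1)$ and $\ell=\ln(2(K+1)d/\delta)$. If $n\rho\ge2\ell$, then with probability at least $1-\delta$,*

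$$\gamma\,\|\Lambda_n(\widehat b)-\Lambda_n(b^*)\|\ \le\ \|U-M\|_F\ \le\ 6R\sqrt{\frac{Kd\,\ell}{n\rho\,\sigma_{\min}}}.\tag{5}$$

Appendix B gives the proof. For comparison, [11, Theorem 2] assumes $\delta>10Kd\,e^{-n\rho^2/4}$ and bounds $\|U-M\|_F$ by

$$\frac{4\sqrt2R(1+\kappa^{3/2})}{\rho\sqrt{\sigma_{\min}}}\sqrt{\frac{Kd}n\ln\frac{10Kd}\delta}+\frac{\kappa R}{\|\mathbf p_t\|}\sqrt{\frac{2d}n\ln\frac{4d}\delta},\tag{6}$$

where $\kappa\ge1$ is the condition number of $\mathbf W^\top\mathbf W$. Their condition on $\delta$ implies ours, because

$$\ell\le\ln(10Kd/\delta)<n\rho^2/4\le n\rho/2.$$

Moreover, $6/\sqrt\rho<8\sqrt2/\rho$, so the right side of (5) is at most the first term of (6) alone. Theorem 3 therefore implies their bound over its whole range. It removes $\kappa$ and replaces $1/\rho$ by $1/\sqrt\rho$.

### 3.5 Interpretation Issues

Two points about the statement of Theorem 2 deserve comment: what the limit is, and why $\gamma$ is fixed.

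**Identifying the Limit** The ideal model $\Lambda_n(b^*)$ depends on the sample through $g_n$, which is why Theorem 2 is stated for a difference. In fact both models have the same deterministic limit, and so does the supervised model that sees the hidden labels. Let $g=\mathrm E[g_1]$, and let $\bar\lambda$ be the minimizer in (3) with $g$ in place of $g_n$ and $b=b^*$. The supervised statistics are

$$b^{\mathrm{sup}}=\frac1n\sum_{i=1}^n\big(y_i^tf(\mathbf x_i);\,(1-y_i^t)f(\mathbf x_i)\big).$$

COROLLARY 1. *Under Assumption 1, each of $\Lambda_n(\widehat b)$, $\Lambda_n(b^*)$ and $\Lambda_n(b^{\mathrm{sup}})$ converges to $\bar\lambda$ with probability 1.*

Appendix C derives this from Theorem 1.

**Fixing the Regularization** The analysis in [11], like ours, treats $\gamma$ as a constant, while the experiments there use $\gamma=0.01/n$. The theorem is false for that schedule. Let $Y^t$ be a fair coin, $Y^1=Y^t$ and $Y^2=1-Y^t$. Let $d=1$, and let $f(X)=X$ be a uniform sign independent of $Y^t$. The distributional hypotheses of [11] hold, and $b^*=0$.

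The coordinates of $\widehat b$ sum to $\widehat a_0$, so $g_n(\lambda)-\widehat b^\top\lambda$ is unchanged when both coordinates of $\lambda$ are lowered equally. The penalty therefore forces one coordinate of $\Lambda_n(\widehat b)$ to be zero. By symmetry and uniqueness, $\Lambda_n(0)=(s;s)$, where $s\ge0$ minimizes $s\widehat a_0+\gamma s^2$. Thus the distance between the two models is at least

$$s=\frac{\max(-\widehat a_0,0)}{2\gamma}=50\max\Big(-\sum_{i=1}^nf(\mathbf x_i),\,0\Big).$$

For every odd $n$, this is at least $50$ with probability $1/2$.

## 4. CONCLUSIONS

The regression in unsupervised transfer classification has one free slope. Solving for it expresses the estimated class means as fixed linear combinations of sample means, and these combinations are exact at the population values. Consistency then needs only the strong law and convexity, and the same formula gives a finite-sample bound without a condition number. Like the original analysis, ours relies on the mixture relation (1) and on exact class information.

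## 5. REFERENCES

[1] Y. Altun and A. J. Smola. Unifying divergence minimization and statistical inference via convex duality. In *COLT*, 2006.

[2] L. A. Goodman. Ecological regressions and behavior of individuals. *American Sociological Review*, 18:663–664, 1953.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[5] D. A. B. Oliveira and Y. F. Saporito. Class-conditional coverage from label proportions: PAC calibration without instance labels. arXiv:2612.06183, 2026.

[6] G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016. arXiv:1602.02450.

[7] G. Patrini, R. Nock, P. Rivera, and T. Caetano. (Almost) no label no cry. In *NIPS*, pages 190–198, 2014.

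[8] N. Quadrianto, A. J. Smola, T. S. Caetano, and Q. V. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10:2349–2374, 2009.

[9] A. Wald. The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics*, 11:284–300, 1940.

[10] T. Yang, R. Jin, and A. K. Jain. Learning from noisy side information by generalized maximum entropy model. In *ICML*, 2010.

[11] T. Yang, R. Jin, A. K. Jain, Y. Zhou, and W. Tong. Unsupervised transfer classification: Application to text categorization. In *KDD*, pages 1159–1168, 2010.

## APPENDIX

### A. PROOF OF THEOREM 1

PROOF. Put $\lambda=\Lambda_n(b)$ and $\lambda'=\Lambda_n(b')$. Optimality over the convex set $\mathbb R_+^{2d}$ gives

$$\big(\nabla g_n(\lambda)+\gamma\lambda-b\big)^\top(\lambda'-\lambda)\ge0,\qquad\big(\nabla g_n(\lambda')+\gamma\lambda'-b'\big)^\top(\lambda-\lambda')\ge0.$$

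Add these, and use $(\nabla g_n(\lambda)-\nabla g_n(\lambda'))^\top(\lambda-\lambda')\ge0$, which holds by convexity. The result is

$$\gamma\|\lambda-\lambda'\|^2\le(b-b')^\top(\lambda-\lambda')\le\|b-b'\|\,\|\lambda-\lambda'\|.\qquad\square$$

### B. PROOF OF THEOREM 3

We use Hoeffding's inequality [3] in the following form. For $z>0$, the average of $N$ independent variables in $[-R,R]$ differs from its expectation by more than $R\sqrt{2z}$ with probability at most $2e^{-Nz}$.

PROOF. Put $\xi_k=\widehat a_k-a_k$ and $z=2\ell/(n\rho)\le1$. Fix $k\in\{0,\dots,K\}$ and a coordinate $j$. The count $N=\sum_iy_i^k$ is binomial with success probability $\pi\ge\rho$. Given $y_1^k,\dots,y_n^k$, the $N$ selected examples are independent and have the law of $X$ given $Y^k=1$. Hoeffding's bound thus applies conditionally, and it holds trivially when $N=0$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,

$$\Pr\big(|\xi_{kj}|>R\sqrt{2z}\big)\le2\,\mathrm E[e^{-Nz}]=2\big(1-\pi(1-e^{-z})\big)^n\le2e^{-n\rho z/2}=\frac\delta{(K+1)d}.$$

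By a union bound, with probability at least $1-\delta$,

$$\max_{0\le k\le K}\|\xi_k\|\le\eta:=2R\sqrt{d\ell/(n\rho)}.$$

Let $\mathbf q=(1-p,-p)^\top$, and let $\mathbf 1_m$ be the vector of $m$ ones. Subtracting the two identities of Proposition 1 gives

$$U-M=\mathbf 1_2\,\xi_0^\top+\frac{\mathbf q}{\|\mathbf v\|^2}\sum_{k=1}^Kv_k(\xi_k-\xi_0)^\top.$$

From $\mathbf W\mathbf 1_2=\mathbf 1_K$ and $\mathbf W\mathbf q=\mathbf v$ we get $2\sigma_{\min}\le K$ and $\sigma_{\min}\|\mathbf q\|^2\le\|\mathbf v\|^2$. Also $\sum_k|v_k|\le\sqrt K\|\mathbf v\|$. Therefore, on the event above,

$$\|U-M\|_F\le\sqrt2\,\eta+2\eta\sqrt K\,\frac{\|\mathbf q\|}{\|\mathbf v\|}\le3\eta\sqrt{\frac K{\sigma_{\min}}}.$$

This is the second inequality in (5). The first follows from Theorem 1 and $\|\widehat b-b^*\|\le\|U-M\|_F$. □

### C. PROOF OF COROLLARY 1

PROOF. We have $g_1(0)=\ln2$ and $\|\nabla g_1(\lambda)\|\le\|f(\mathbf x_1)\|$ for all $\lambda$. Hence $g$ is finite and convex, so $\bar\lambda$ is well defined, and dominated convergence gives $\nabla g=\mathrm E[\nabla g_1]$. Set

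$$c_n=b^*+\nabla g_n(\bar\lambda)-\nabla g(\bar\lambda).$$

At $\bar\lambda$, the objective in (3) with $b=c_n$ has the same gradient as the objective that defines $\bar\lambda$. Both are convex on the same feasible set, so $\bar\lambda=\Lambda_n(c_n)$. Theorem 1 now gives

$$\|\Lambda_n(b)-\bar\lambda\|\le\frac1\gamma\|b-c_n\|\qquad\text{for every }b.$$

By the strong law, $c_n\to b^*$ and $b^{\mathrm{sup}}\to b^*$ with probability 1. The proof of Theorem 2 shows the same for $\widehat b$. Taking $b=\widehat b$, $b^*$ and $b^{\mathrm{sup}}$ in turn proves the corollary. □
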